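# An Energy Identity for the Natural Primal-Dual Hybrid Gradient Flow and a Short Proof of Its Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the *a posteriori* convergence theorem of Liu, Osher and Li for the Natural Primal-Dual Hybrid Gradient (NPDG) flow on general linear PDEs. The hypotheses and the prefactor are unchanged, and the decay exponent is twice the published one. We write the energy balance in the variables that the dual network can resolve. This gives an exact identity with two error terms, and the theorem follows from the Cauchy–Schwarz inequality. The argument also closes a gap in the published estimates. The same identity yields a corrected form of the refined convergence result for elliptic equations in divergence form, for every positive boundary weight.

**Keywords:** Deep learning for PDEs; Primal-Dual Hybrid Gradient algorithm; Natural gradient; Energy identity; Convergence analysis.

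## 1 Introduction

Adversarial methods solve a partial differential equation (PDE) by training two models against each other. One represents the solution, and the other represents test functions. The NPDG method of Liu, Osher and Li (2026) trains both by natural gradients (Amari, 1998), with the extrapolation step of the primal-dual hybrid gradient (PDHG) algorithm (Chambolle and Pock, 2011). We refer to their paper as [LOL].

Consider a linear problem
$$
\mathcal Lu=f\ \text{ on }\Omega,\qquad \mathcal Bu=g\ \text{ on }\partial\Omega, \tag{1}
$$
with solution $u_*$. The main theorem of [LOL], its Theorem 7, concerns the continuous-time limit of the method. Suppose that the tangent spaces of the networks approximate the relevant functions well enough on $[0,T]$. Then the error, measured through a preconditioning operator $\mathcal M_p$, satisfies
$$
\|\mathcal M_p(u_{\theta_t}-u_*)\|_{L^2(\Omega)}^2+\lambda\|\mathcal B(u_{\theta_t}-u_*)\|_{L^2(\partial\Omega)}^2\le 2C_0e^{-rt},\qquad 0\le t\le T.
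$$

The published proof treats the flow as a perturbation of an ideal flow without tangent-space projections, and it estimates one remainder for each projection that is removed. For the dual network this comparison is unnecessary. Let $a$ and $b$ be the projections of the residual and of the dual variable onto the dual tangent space. The dual velocity is then exactly $a-\nu b$, where $\nu$ is the regularization coefficient. In these variables the energy balance takes three lines (Lemma 1), and the theorem follows by bounding its terms (Theorem 2). The complete proof is in Appendices A.1 and A.2.

As a second application, we treat the refined estimate for elliptic equations, Theorem 8 of [LOL]. That statement does not hold exactly as printed. We prove a corrected version and show by examples that corrections are needed. The main theorem does not depend on this part.

### 1.1 Related references

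The squared distance to a saddle point is the classical Lyapunov function for descent-ascent dynamics (Arrow, Hurwicz and Uzawa, 1958). Continuous PDHG dynamics with a regularized dual variable were studied by Zuo, Osher and Li (2023) for optimization, and by Liu, Zuo, Osher and Li (2024) for reaction-diffusion schemes. It is well known that a natural gradient acts in function space as an orthogonal projection; see Müller and Zeinhofer (2023) and Schwencke and Maier (2026).

The closest work is [LOL] itself, and we know of no other proof of its convergence theorems. We keep its Lyapunov function and its final step through a $2\times2$ matrix. In the elliptic case we also use its observation that an $H^{1/2}$ boundary norm controls the part of the error that $H_0^1$ test functions miss. Our contribution consists of two simplifications.

- The expansion around the ideal flow is replaced by one exact identity. Its mechanism is the familiar Galerkin orthogonality.
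- In the elliptic case, one projection inequality replaces two auxiliary variational problems and an absorption argument.

Section 2 sets up the flow, Section 3 states the results, and Section 4 discusses their scope. The proofs and a detailed comparison with [LOL] are in Appendix A.

## 2 Formulation of the NPDG flow

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. As in [LOL], the operator splits as $\mathcal L=\mathcal M_d^*\widetilde{\mathcal L}\mathcal M_p$, in the sense that
$$
\langle\mathcal Lu,\varphi\rangle_{L^2(\Omega)}=\langle\widetilde{\mathcal L}\mathcal M_pu,\mathcal M_d\varphi\rangle_{L^2(\Omega;\mathbb R^k)}
$$
for all trial functions $u$, including $u_*$, and all test functions $\varphi$. On its domain, $\widetilde{\mathcal L}$ satisfies $L_0\|v\|_{L^2}\le\|\widetilde{\mathcal L}v\|_{L^2}\le L_1\|v\|_{L^2}$ with $0<L_0\le L_1<\infty$. Put
$$
\ell=\min\{L_0,1\},\qquad L=\max\{L_1,1\},\qquad \widetilde\kappa=L/\ell .
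$$

Fix a boundary weight $\lambda>0$, a regularization coefficient $\nu>0$ and an extrapolation coefficient $\gamma>0$. Throughout, $s=\gamma\nu$. The boundary space is $\mathcal X=L^2(\partial\Omega)$, except in Section 3.3. The loss functional is
$$
\mathscr E(u,\varphi,\psi)=\langle\widetilde{\mathcal L}\mathcal M_pu,\mathcal M_d\varphi\rangle_{L^2}-\langle f,\varphi\rangle_{L^2}+\lambda\langle\mathcal Bu-g,\psi\rangle_{\mathcal X}-\frac\nu2\big(\|\mathcal M_d\varphi\|_{L^2}^2+\lambda\|\psi\|_{\mathcal X}^2\big).
$$

Norms and inner products without a subscript refer to $\mathbb L^2=L^2(\Omega;\mathbb R^k)\times\mathcal X$. For models $u_\theta,\varphi_\eta,\psi_\xi$ with finitely many parameters, define
$$
U=\big(\mathcal M_p(u_\theta-u_*),\ \sqrt\lambda\,\mathcal B(u_\theta-u_*)\big),\qquad
\Phi=\big(\mathcal M_d\varphi_\eta,\ \sqrt\lambda\,\psi_\xi\big),\qquad
K=\widetilde{\mathcal L}\oplus\mathrm{Id}.
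$$
Then $\ell\|V\|\le\|KV\|\le L\|V\|$ on the domain of $K$. Since $u_*$ solves (1),
$$
\mathscr E=\langle KU,\Phi\rangle-\tfrac\nu2\|\Phi\|^2 .
$$

Write $\zeta=(\eta,\xi)$. As in [LOL], we assume that $U$ and $\Phi$ are differentiable in the parameters, with Jacobians $J_p=\partial_\theta U$ and $J_d=\partial_\zeta\Phi$, and that $J_p$ takes values in the domain of $K$. The preconditioners of [LOL] are the Gram matrices $M_p=J_p^*J_p$ and $M_d\oplus M_{bdd}=J_d^*J_d$.

The **NPDG flow** is preconditioned ascent of $\mathscr E$ in $\zeta$, coupled with preconditioned descent in $\theta$ against the extrapolated dual variable:
$$
\dot\zeta=(J_d^*J_d)^\dagger J_d^*(KU-\nu\Phi),\qquad
\dot\theta=-(J_p^*J_p)^\dagger(KJ_p)^*\widetilde\Phi,\qquad
\widetilde\Phi=\Phi+\gamma\dot\Phi. \tag{2}
$$
Here $\dagger$ is the Moore–Penrose inverse. We write the proofs for differentiable solutions. They also apply when $(U,\Phi)$ is absolutely continuous and (2) holds almost everywhere.

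## 3 Convergence analysis of the NPDG flow

### 3.1 Natural gradients induce an energy identity

Let $P$ and $Q$ be the orthogonal projections onto the tangent spaces $\operatorname{ran}J_p$ and $\operatorname{ran}J_d$. They depend on time, but we never differentiate them. Set $P^\perp=\mathrm{Id}-P$, $Q^\perp=\mathrm{Id}-Q$ and
$$
\mathcal I=\tfrac12\big(\|U\|^2+\|\Phi\|^2\big).
$$

**Lemma 1 (Energy identity).** *Along a solution of (2), let $a=QKU$ and $b=Q\Phi$. Then*
$$
\widetilde\Phi=\gamma a+(1-s)b+Q^\perp\Phi \tag{3}
$$
*and*
$$
\dot{\mathcal I}=-\gamma\|a\|^2+s\langle a,b\rangle-\nu\|b\|^2+\langle KP^\perp U,\widetilde\Phi\rangle-\langle Q^\perp KU,Q^\perp\Phi\rangle. \tag{4}
$$

See Appendix A.1 for the proof.

### 3.2 A posteriori convergence for general linear PDEs

Let $\alpha,\beta_1,\beta_2\in[0,1]$ be constants such that, for all $t\in[0,T]$,
$$
\|P^\perp U\|\le\alpha\|U\|,\qquad \|Q^\perp KU\|\le\beta_1\|KU\|,\qquad \|Q^\perp\Phi\|\le\beta_2\|\Phi\|. \tag{5}
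$$

**Theorem 2 (A posteriori convergence; [LOL, Theorem 7]).** *Let $(\theta_t,\eta_t,\xi_t)$ solve (2) on $[0,T]$. Assume that $\alpha+\beta_1<\widetilde\kappa^{-2}$, that $\beta_2<1$, and that*
$$
\big(\widetilde\kappa^{-2}-\alpha-\beta_1\big)(1-\beta_2)>\frac{c^2}{4s},\qquad\text{where } c=(1+\beta_1)s+\beta_2+\alpha|1-s|. \tag{6}
$$
*Then the smaller eigenvalue $r$ of*
$$
\Gamma=\begin{pmatrix}\gamma\big(\ell^2-(\alpha+\beta_1)L^2\big)&-Lc/2\\-Lc/2&\nu(1-\beta_2)\end{pmatrix}
$$
*is positive, and for $0\le t\le T$,*
$$
\|\mathcal M_p(u_{\theta_t}-u_*)\|_{L^2(\Omega;\mathbb R^k)}^2+\lambda\|\mathcal B(u_{\theta_t}-u_*)\|_{L^2(\partial\Omega)}^2\le2\,\mathcal I_0\,e^{-2rt}.
$$

The proof is in Appendix A.2. The number $r$ and the constant $C_0=\mathcal I_0$ are exactly those of [LOL], where the bound is stated with $e^{-rt}$.

### 3.3 A refined analysis for elliptic PDEs of divergence form

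Now let $\mathcal L=-\nabla\cdot(A\nabla\,\cdot\,)$, where the symmetric matrix field $A$ has eigenvalues in $[\underline A,\overline A]\subset(0,\infty)$. Let $\mathcal B$ be the trace. Take $\mathcal M_p=\mathcal M_d=\sqrt A\,\nabla$, so that $K=\mathrm{Id}$, and take $\varphi_\eta\in H_0^1(\Omega)$. Let $\mathcal X\subseteq H^{1/2}(\partial\Omega)$ be a Hilbert space that contains $g$, $\mathcal Bu_\theta$ and $\psi_\xi$, with $\|\cdot\|_{\mathcal X}\ge C_{\mathcal X}\|\cdot\|_{H^{1/2}}$ for some $C_{\mathcal X}>0$.

We use the trace theorem (Gagliardo, 1957; McLean, 2000). It states that $\mathcal B$ maps $H^1(\Omega)$ onto $H^{1/2}(\partial\Omega)$ with kernel $H_0^1(\Omega)$, and that for some $c_\Omega>0$,
$$
c_\Omega\inf\{\|v\|_{H^1(\Omega)}:\mathcal Bv=w\}\le\|w\|_{H^{1/2}(\partial\Omega)}\qquad\text{for all }w\in H^{1/2}(\partial\Omega). \tag{7}
$$

Let $R$ be the orthogonal projection onto the full test space $(\sqrt A\,\nabla H_0^1(\Omega))\times\mathcal X$. This space is closed by Poincaré's inequality, so it contains $\operatorname{ran}Q$ as well as $\Phi$. Put
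$$
\delta=\frac{\overline A}{\lambda C_{\mathcal X}^2c_\Omega^2},\qquad N=\big(\|U\|^2+\|\Phi\|^2\big)^{1/2},
$$
and define the approximation errors
$$
\varepsilon_0=\|P^\perp U\|,\qquad\varepsilon_1=\|(R-Q)U\|,\qquad\varepsilon_2=\|Q^\perp\Phi\|,\qquad\varepsilon=(\varepsilon_1^2+\varepsilon_2^2)^{1/2}.
$$

**Theorem 3 (Refined convergence).** *Let $s\le2$ and $\lambda>0$. Suppose that $\rho>0$ satisfies*
$$
\gamma x^2-sxy+\nu y^2\ge\rho\big((1+\delta)x^2+y^2\big)\qquad\text{for all }x,y\in\mathbb R. \tag{8}
$$
*One such value is $\rho=\dfrac{s(1-s/4)}{\gamma+(1+\delta)\nu}$. Then every solution of (2) satisfies*
$$
\|U_t\|\le N_t\le e^{-\rho t}N_0+\int_0^te^{-\rho(t-\tau)}F_\tau\,\mathrm d\tau, \tag{9}
$$
*where*
$$
F=\sqrt{1+\gamma^2}\,\varepsilon_0+(1+\delta)\rho\,\varepsilon+\min\{\varepsilon_2,\varepsilon/2\}.
$$

**Corollary 4 (A priori convergence).** *Suppose also that $u_\theta,\varphi_\eta,\psi_\xi$ are linear in their parameters and that $R(\operatorname{ran}P)\subseteq\operatorname{ran}Q$. With $U_*=(\sqrt A\,\nabla u_*,\sqrt\lambda\,g)$,*
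$$
\|U_t\|\le e^{-\rho t}N_0+(1-e^{-\rho t})\Big(\frac{\sqrt{1+\gamma^2}}{\rho}\,\|P^\perp U_*\|+(1+\delta)\,\|(R-Q)U_*\|\Big).
$$

The inclusion restates the two conditions on the basis functions in [LOL, Corollary 9]. Both results are proved in Appendix A.3 and compared with [LOL] in Appendix A.4.

## 4 Discussions

Identity (4) shows that the errors $\beta_1,\beta_2$ of the dual network enter the energy balance only at second order; see (10) below. If $\alpha=\beta_2=0$, both error terms in (4) vanish. The remaining quadratic form is negative definite for $s<4$, so exponential decay then holds for every $\beta_1<1$ and every $\widetilde\kappa$.

Like the results of [LOL], ours concern a given solution of the continuous flow with exact Gram matrices. They do not address time discretization or sampling.

## Appendix A. Proofs and discussions regarding Section 3

### A.1 Proof of Lemma 1

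Let $J$ be either Jacobian. The operator $J(J^*J)^\dagger J^*$ vanishes on $(\operatorname{ran}J)^\perp$. It fixes $\operatorname{ran}J$, because $\mathrm{Id}-(J^*J)^\dagger J^*J$ maps into $\ker J^*J=\ker J$. It is therefore the orthogonal projection onto $\operatorname{ran}J$. Applying the Jacobians to (2) gives
$$
\dot\Phi=a-\nu b,\qquad \dot U=-(KP)^*\widetilde\Phi .
$$
The first equation gives (3). Since $a,b\in\operatorname{ran}Q$,
$$
\begin{aligned}
\langle\Phi,\dot\Phi\rangle&=\langle a,b\rangle-\nu\|b\|^2,\\
\langle U,\dot U\rangle&=\langle KP^\perp U,\widetilde\Phi\rangle-\langle KU,\widetilde\Phi\rangle,\\
\langle KU,\widetilde\Phi\rangle&=\gamma\|a\|^2+(1-s)\langle a,b\rangle+\langle Q^\perp KU,Q^\perp\Phi\rangle .
\end{aligned}
$$
Add the first two lines and substitute the third to obtain (4). ∎

### A.2 Proof of Theorem 2

The diagonal entries of $\Gamma$ are positive, and (6) says that $\det\Gamma>0$. Hence $r>0$.

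Put $x=\|U\|$ and $y=\|\Phi\|$. By (5), Pythagoras' theorem and (3),
$$
(1-\beta_1^2)\ell^2x^2\le\|a\|^2\le L^2x^2,\qquad
(1-\beta_2^2)y^2\le\|b\|^2\le y^2,\qquad
\|\widetilde\Phi\|\le\gamma Lx+(|1-s|+\beta_2)y .
$$
By Cauchy–Schwarz, the three inner-product terms in (4) are at most $sLxy$, $\alpha Lx\|\widetilde\Phi\|$ and $\beta_1\beta_2Lxy$, respectively. Thus
$$
\dot{\mathcal I}\le-\gamma\big((1-\beta_1^2)\ell^2-\alpha L^2\big)x^2+L\big(s+\alpha|1-s|+(\alpha+\beta_1)\beta_2\big)xy-\nu(1-\beta_2^2)y^2. \tag{10}
$$
Since $\beta_1^2\ell^2\le\beta_1L^2$, $\alpha+\beta_1\le1$ and $\beta_2^2\le\beta_2$, comparing coefficients gives
$$
\dot{\mathcal I}\le-(x,y)\,\Gamma\,(x,y)^\top\le-r(x^2+y^2)=-2r\,\mathcal I .
$$
Therefore $\|U_t\|^2\le2\mathcal I_t\le2\mathcal I_0e^{-2rt}$. ∎

### A.3 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Completing the square in either variable shows that the left side of (8) is at least $\gamma(1-s/4)x^2$ and at least $\nu(1-s/4)y^2$. Multiplying these bounds by $(1+\delta)\nu$ and $\gamma$, and adding, gives the stated value of $\rho$.

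Let $e=u_\theta-u_*$. If $v\in H^1(\Omega)$ has the same trace as $e$, then $e-v\in H_0^1(\Omega)$, and so
$$
\|U-RU\|\le\|\sqrt A\,\nabla v\|_{L^2}\le\overline A^{1/2}\|v\|_{H^1}.
$$
Taking the infimum over $v$ and using (7) gives $\|U-RU\|^2\le\delta\lambda\|\mathcal Be\|_{\mathcal X}^2$. This is at most $\delta\|RU\|^2$, because $\sqrt\lambda\,\mathcal Be$ is the second component of $RU$. Now $\|RU\|^2=\|a\|^2+\varepsilon_1^2$ and $\|\Phi\|^2=\|b\|^2+\varepsilon_2^2$, so
$$
N^2\le(1+\delta)\|a\|^2+\|b\|^2+(1+\delta)\varepsilon^2. \tag{11}
$$

We now bound the terms of (4).

- By (8) and (11), the first three terms total at most $-\rho N^2+(1+\delta)\rho\,\varepsilon^2$.
- Since $|1-s|\le1$, (3) gives $\|\widetilde\Phi\|\le\gamma\|U\|+\|\Phi\|\le\sqrt{1+\gamma^2}\,N$. The fourth term is thus at most $\sqrt{1+\gamma^2}\,\varepsilon_0N$.
- Since $Q^\perp\Phi\in\operatorname{ran}R$ and $RQ^\perp=R-Q$, the last term is at most $\varepsilon_1\varepsilon_2\le\varepsilon\min\{\varepsilon_2,\varepsilon/2\}$.

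As $\varepsilon\le N$, we obtain $\dot{\mathcal I}\le-\rho N^2+FN$. The velocities in Appendix A.1 are bounded by a constant multiple of $N$, so $N$ is locally Lipschitz. We have $\dot{\mathcal I}=N\dot N$ where $N>0$, and $\dot N=0$ almost everywhere on $\{N=0\}$. Hence $\dot N\le-\rho N+F$ almost everywhere, and integration gives (9). ∎

*Proof of Corollary 4.* For linear models, $P$ and $Q$ are constant, $\Phi\in\operatorname{ran}Q$ and $U+U_*\in\operatorname{ran}P$. Both $P^\perp$ and $R-Q=Q^\perp R$ vanish on $\operatorname{ran}P$. Hence $\varepsilon_0=\|P^\perp U_*\|$, $\varepsilon_1=\|(R-Q)U_*\|$ and $\varepsilon_2=0$. Insert these constants in (9). ∎

### A.4 Comparison with previous works

Nothing in this subsection is used in the proofs above.

**The main theorem.** Appendix C.2 of [LOL] splits $\dot{\mathcal I}$ into two ideal terms and three remainders, and estimates the remainders one at a time. The two remainders caused by the dual projection do not arise in (4), where only the product $\langle Q^\perp KU,Q^\perp\Phi\rangle$ is left.

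This also closes a gap. The estimates displayed in [LOL] add up to the cross coefficient $L\big((1+\beta_2)s+\beta_2+\alpha|1-s|\big)$. When $\beta_2>\beta_1$, this exceeds the coefficient $Lc$ that the theorem requires. The cross coefficient in (10) is at most $Lc$ in both cases, so the theorem is true as published.

**The refined theorem.** In our notation, Theorem 8 of [LOL] assumes $s<2$ and $\delta\le1/(8\gamma^2(1+\nu)^2)$. It asserts that
$$
\|U_t\|\le e^{-rt}\|U_0\|+\frac12\int_0^te^{-r(t-\tau)}\mathrm{Err}_\tau\,\mathrm d\tau,\qquad r\ge r_0=\frac{s(1-s/2)}{\gamma+2\nu}, \tag{12}
$$
where
$$
\mathrm{Err}=2\max\{1+s,\gamma\}\,\varepsilon_0+\sqrt2\,\gamma(1+\nu)\,\varepsilon+\tfrac12\max\{1,\nu\}\,\varepsilon_2 .
$$
Three corrections are needed. In the following examples $\Omega$ is a ball, $A=\mathrm{Id}$, $u_*=0$, and $\phi\in C_c^\infty(\Omega)$ has $\|\nabla\phi\|_{L^2}=1$.

1. *The initial term must involve $\Phi_0$.* Take $u_\theta=\theta\phi$, $\varphi_\eta=\eta\phi$, $\psi_\xi=0$ and $s\ne1$. Then $\mathrm{Err}=0$. Starting from $(\theta,\eta)=(0,1)$, we have $\dot\theta_0=s-1\ne0$, whereas (12) forces $\theta\equiv0$.

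2. *The condition on $\lambda$ is too weak for small $\gamma$.* Take $\nu=1$ and $\delta=1/(32\gamma^2)$. Let $h$ be a coordinate function, and set $u_\theta=\theta h$, $\varphi_\eta=0$, $\psi_\xi=\xi\mathcal Bh$. Since $h$ is harmonic, $\mathrm{Err}=0$. The flow is the exponentially stable system
$$
\dot\xi=\theta-\xi,\qquad\dot\theta=-\sigma(\xi+\gamma\dot\xi),\qquad\sigma=\frac{\lambda\|\mathcal Bh\|_{\mathcal X}^2}{|\Omega|+\lambda\|\mathcal Bh\|_{\mathcal X}^2}=O(\gamma^2).
$$
Starting from $(\theta,\xi)=(1,0)$ and integrating both equations gives $\int_0^\infty\theta\,\mathrm dt=1/\sigma$. So (12) would imply $r_0\le\sigma$, although $r_0\sim\gamma/2$ as $\gamma\to0$.

3. *The coefficient of $\varepsilon_2$ is too small.* Take $\nu=1$, $u_\theta=\theta\phi$, $\varphi_\eta=(1+\eta^2)\phi$ and $\psi_\xi=0$. Then $(\theta_t,\eta_t)=(-t,0)$ solves (2), with $(\varepsilon_0,\varepsilon_1,\varepsilon_2)=(0,t,1)$. Even with $N_0$ as the initial term, letting $\gamma\to0$ in (12) gives $t\le1+t/4$ for all $t$, which is false.

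The proof in [LOL] ends with a different inequality from (12): it has $N$ in place of $\|U\|$ and $\mathrm{Err}/\sqrt2$ in place of $\mathrm{Err}/2$. Theorem 3 recovers that inequality, subject to the second and third corrections.

Indeed, our explicit rate exceeds $r_0$ whenever $\delta\le1$, and the published hypothesis implies $\delta\le1$ unless $8\gamma^2(1+\nu)^2<1$. Moreover, (8) implies $(1+\delta)\rho\le\gamma$, so
$$
F\le\sqrt{1+\gamma^2}\,\varepsilon_0+\gamma\varepsilon+\varepsilon_2 .
$$
The first two coefficients are no larger than those of $\mathrm{Err}/\sqrt2$. By the third example, the last cannot be lowered uniformly in $\gamma$.

Finally, [LOL] recommends $\gamma=2/\sqrt3$ and $\nu=1/\sqrt3$, for which its hypothesis gives $\delta<1/2$. Then (8) holds with the announced rate $\rho=2/(3\sqrt3)$, and $F\le1.53\,\varepsilon_0+1.08\,\varepsilon\le\mathrm{Err}/2$. For these parameters, (12) therefore holds once $\|U_0\|$ is replaced by $N_0$.

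## References

S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 10(2):251–276, 1998.

K. J. Arrow, L. Hurwicz and H. Uzawa. *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 40:120–145, 2011.

E. Gagliardo. Caratterizzazioni delle tracce sulla frontiera relative ad alcune classi di funzioni in $n$ variabili. *Rendiconti del Seminario Matematico della Università di Padova*, 27:284–305, 1957.

[LOL] S. Liu, S. Osher and W. Li. A natural primal-dual hybrid gradient method for adversarial neural network training on solving partial differential equations. *Journal of Machine Learning Research*, 27(92):1–75, 2026. arXiv:2411.06278.

S. Liu, X. Zuo, S. Osher and W. Li. Numerical analysis of a first-order computational algorithm for reaction-diffusion equations via the primal-dual hybrid gradient method. arXiv:2401.14602, 2024.

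W. McLean. *Strongly Elliptic Systems and Boundary Integral Equations*. Cambridge University Press, 2000.

J. Müller and M. Zeinhofer. Achieving high accuracy with PINNs via energy natural gradient descent. *International Conference on Machine Learning*, 2023. arXiv:2302.13163.

N. Schwencke and R. Maier. Beyond PINNs: A unified Gauss–Newton and Petrov–Galerkin framework for neural and hybrid PDE solvers. arXiv:2609.20641, 2026.

X. Zuo, S. Osher and W. Li. Primal-dual damping algorithms for optimization. arXiv:2304.14574, 2023.
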